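# Inconsistency of Dendrograms of Mixing Measures and of Ward's Method for Continuous Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Dendrograms of mixing measures summarize a large mixture of experts by merging its components greedily. When the true mixing measure has finitely many atoms, the upper levels of the tree are known to converge at nearly the parametric rate. We ask what the tree estimates when the population varies continuously, and show that it may have no limit at all.

We study the dendrogram of $N$ independent draws from a density on the line, under two merging rules: the rule of Thai et al. for Gaussian-gated experts with varying slopes, and Ward's method. For the uniform density, no split at any level converges in probability, and every weak limit of its law is atomless. The dendrogram also fails to converge for every compactly supported density that is a positive constant on some interval. For every positive, locally Lipschitz density, including every finite Gaussian mixture, no split converges faster than a fixed power of $1/\log N$. The proofs rest on a finite speed of propagation theorem: at every scale, the influence of distant data decays exponentially in the number of intervening clusters.

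## 1 Introduction

**Mixtures of experts and their dendrograms.** A mixture of experts (MoE) [1] describes a heterogeneous population by several regression models, and their number is rarely known. Do et al. [2] proposed fitting one large mixture and merging its components, two at a time, into a tree. Thai et al. [3] developed this idea for Gaussian-gated Gaussian MoE (GGMoE) models, and softmax-gated versions followed [4, 5]. The tree is meant both to select the number of experts and to display the hierarchy of subpopulations.

The supporting theory assumes that the population has finitely many types. Yet the method is motivated by data for which this is doubtful, and [3] leaves misspecification open. If the types form a continuum, does the dendrogram converge to a feature of the population? The rule of [2] is Ward's method [6] applied to weighted atoms, so this is also a basic question about one of the most widely used clustering algorithms.

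**Related work on the large-sample behaviour of clustering methods.** Optimal $k$-means clusters are consistent and, under regularity conditions, converge at the rate $N^{-1/2}$ [7, 8]. Single linkage and its robust variants also have population limits [9, 10, 11].

Hartigan [12] discussed other linkage methods and argued that they do not recover high-density clusters. That leaves open whether they converge to something else. Counterexamples to axiomatic consistency [13] concern a different property. Großwendt, Röglin and Schmidt [14] proved that Ward's method on the line has a $k$-means cost within a constant factor of the optimum, which does not locate its clusters. To our knowledge, convergence of Ward's top split was undecided even for uniform data.

Our proofs use three known ideas. Ward's method on the line merges only neighbours [14]. Reciprocal nearest neighbours are eventually merged [15]. Dependence in greedy geometric processes can be bounded by counting monotone chains [16]. Limit theorems for related coalescence processes [17] use a renewal structure that is not available here.

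**Main contributions.** We give the dendrogram an ideal input: the empirical measure of the latent parameters, observed without noise. We prove three results.

1. Where the density is constant, the splits remain random as $N\to\infty$, so the dendrogram has no population limit (Theorem 1 and Corollary 2).
2. Where the density is positive and Lipschitz, no split converges at any polynomial rate (Theorem 3).
3. Greedy merging transmits information over a bounded number of clusters, up to an exponential tail, uniformly over all scales (Theorem 4).

**Organization.** Section 2 describes the model and the merging rules. Section 3 states the results, and Section 4 discusses their limitations. All proofs are in the supplementary material.

**Notation.** The letters $c,C$ denote positive constants that may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

## 2 Background

**GGMoE models with a continuum of experts.** A mixing measure $G$ on the parameters $(\mathbf c,\mathbf\Gamma,\mathbf a,b,\sigma)$ defines the joint density
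$$p_G(\mathbf x,y)=\int \mathcal N(\mathbf x\mid\mathbf c,\mathbf\Gamma)\,\mathcal N(y\mid\mathbf a^\top\mathbf x+b,\sigma)\,dG .$$
We consider the random-slope model. All experts share $(\mathbf c,\mathbf\Gamma,b,\sigma)$, and $\mathbf a=\theta\mathbf v$ for a fixed unit vector $\mathbf v$. The scalar $\theta$ has a law $G_0$ with density $f$.

**Merging of atoms.** Fix $p\in\{1,2\}$. At each step, the two atoms that minimize
$$\mathsf d(\pi\delta_\theta,\pi'\delta_{\theta'})=\frac{\pi\pi'}{\pi+\pi'}\,|\theta-\theta'|^p$$
are replaced by one atom of weight $\pi+\pi'$ at their weighted mean. For $p=1$ this is exactly Algorithm 1 of [3] in the random-slope model, where its correction terms vanish. For $p=2$ it is the rule of [2], that is, Ward's method. All our results hold for both.

**The oracle estimator.** Let $\theta_1,\theta_2,\dots$ be independent with law $G_0$, and let $G_N=N^{-1}\sum_{i\le N}\delta_{\theta_i}$. For compactly supported $G_0$, its Wasserstein-1 error is of order $N^{-1/2}$.

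Level $\kappa$ of the dendrogram of $G_N$ divides the ordered sample into $\kappa$ intervals (Lemma 5). The *splits* at this level are the largest points of the first $\kappa-1$ intervals, and $\mathcal S_N^{(\kappa)}$ denotes the set of splits. The height $\mathsf h_N^{(\kappa)}$ is the least dissimilarity at level $\kappa$.

## 3 Asymptotic Properties of Dendrograms of Continuous Mixing Measures

### 3.1 Absence of a Population Limit

**Theorem 1.** *Suppose that $f$ is a positive constant on an open interval $J$. For each compact interval $J'\subset J$ and each $\kappa\ge2$, there is $C$ such that for all $\delta\in(0,1/2)$,*
$$\limsup_{N\to\infty}\ \sup_{y\in J'}\ \mathbb P\big(\operatorname{dist}(y,\mathcal S_N^{(\kappa)})\le\delta\big)\le C\delta\log(1/\delta).$$

Nothing is assumed about the density outside $J$.

**Corollary 2.**

*(a) If $f$ has compact support and is a positive constant on some interval, then for every sufficiently large $\kappa$ the vector of level-$\kappa$ splits does not converge in probability.*

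*(b) If $G_0$ is uniform on $[0,1]$, then for every $\kappa\ge2$ and each split at that level, all weak limit points of its law are atomless. The same holds for the top height $\mathsf h_N^{(2)}$. None of these variables converges in probability.*

Part (b) is not caused by a tie between optimal solutions. The uniform law has the unique optimal 2-means split $1/2$, and empirical 2-means converges to it. Ward's top split is unlikely to be near $1/2$, or near the top split of an independent sample, however large the samples are.

### 3.2 A Logarithmic Barrier for Smooth Densities

**Theorem 3.** *Suppose that $f$ is positive and Lipschitz on an open interval $J$. For each compact interval $J'\subset J$ and each $\kappa\ge2$,*
$$\sup_{y\in J'}\ \mathbb P\big(\operatorname{dist}(y,\mathcal S_N^{(\kappa)})\le(\log N)^{-60}\big)\longrightarrow0 .$$

The exponent 60 is not optimized. For a finite Gaussian mixture, the theorem applies to every compact $J'$. Thus no split of Ward's tree converges to a finite limit at a rate $N^{-\epsilon}$, for any $\epsilon>0$, even if the components are far apart.

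### 3.3 Finite Speed of Propagation

Both theorems follow from a statement about Poisson data. Let $(x_i)$ be increasing points of unit weight, with gaps $g_i=x_{i+1}-x_i$. The *block* $(a,b]$ consists of $x_{a+1},\dots,x_b$ and has size $b-a$. The *cut* $b$ lies between $x_b$ and $x_{b+1}$.

Take adjacent blocks $A=(b^-,b]$ and $B=(b,b^+]$ of sizes $m$ and $n$. The distance between their means is
$$\Delta=\Delta(b^-,b,b^+)=\sum_i\psi_i g_i, \tag{1}$$
where $\psi$ is the tent function that equals $1$ at $b$ and vanishes outside $(b^-,b^+)$. Define their *cost* by
$$d(A,B)=d(b^-,b,b^+)=\Big\{\frac{mn}{m+n}\,(2\Delta)^p\Big\}^{1/(p+1)}. \tag{2}$$
This is an increasing function of $\mathsf d$. We use it as a clock, so a merge of cost $t$ happens at time $t$. For gaps of mean one, the clusters present at time $t$ have size of order $t$ (Lemma 8).

For a block $I$, let $\mathcal K(I)$ be the smallest family of blocks that contains the singletons of $I$ and obeys the following rule. Whenever $A^-,A,B,B^+$ are consecutive members,
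$$d(A,B)<\min\{d(A^-,A),\,d(B,B^+)\}\quad\Longrightarrow\quad A\cup B\in\mathcal K(I). \tag{3}$$
A *$t$-barrier of $I$* is a cut between adjacent members $L,R$ of $\mathcal K(I)$ with $d(L,R)>t$. This notion depends only on the gaps inside $I$. A $t$-barrier survives until time $t$ whatever data lie outside $I$ (Lemma 6).

**Theorem 4.** *Let the gaps be independent standard exponential variables. Let $q(n,t)$ be the probability that a block of size $n$ has no $t$-barrier. There is an absolute constant $c>0$ such that*
$$q(n,t)\le 2e^{-cn/t}\qquad\text{for all } n\ge1,\ t\ge1 .$$

### 3.4 Consequences for Model Selection

Suppose the order is selected by cutting the tree at a fixed height. Under the uniform law, choose that height to be a median of a limit law in Corollary 2(b). Along a subsequence, the rule then reports a single population with probability tending to $1/2$.

The corollary also shows that the map from a mixing measure to its two-atom merged measure has no weakly continuous extension at the uniform law. The strategy of [2, 3] is to show that an estimator is close to $G_0$ and deduce that its dendrogram converges. It cannot be extended to general continuous $G_0$.

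## 4 Conclusion, Limitations and Perspectives

For continuous populations, large branches of a dendrogram can be produced by sampling noise, and more data need not stabilize them.

Our results are one-dimensional, and they concern the empirical measure of the latent parameters. We do not analyse the maximum likelihood estimator. For smooth densities with no flat piece, we prove the logarithmic barrier but not failure of convergence. We conjecture that convergence fails there too, and in every dimension. It is also open whether the random tree of uniform data converges in law along the full sequence.

# Supplementary Materials

## A From Theoretical Challenges to Technical Contributions

A Poisson process is translation invariant, so its merging process favours no location. A finite sample has ends, and these might fix the positions of the large clusters. Such long-range influence is possible in principle. If cluster sizes increase slowly from left to right, the clusters pair off in sequence, and the pairing at the left end determines all the others.

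We first count chains to show that at time $t$ influence travels a distance of at most $t^{1+o(1)}$. This is enough to exclude near ties between cluster sizes. We then show that a region which has carried influence quickly in one direction cannot soon carry it in the other. Both directions are equally likely, so fast transmission creates its own obstacles.

## B Basic Properties of the Merging Process

Almost surely, $d$ takes distinct values on distinct triples of cuts, and we assume this throughout.

### B.1 Deterministic Lemmas

Let $h_b$ be the time at which the cut $b$ disappears, and put $\mathcal C_t=\{b:h_b>t\}$. The *$t$-cells* are the blocks delimited by consecutive cuts of $\mathcal C_t$. A *cluster* is a block that is a cell at some time. The cost of a cut at time $t$ is the cost of its two adjacent $t$-cells. It exceeds $t$.

**Lemma 5.** *Only adjacent cells merge, and the merge times increase. If two clusters $L,R$ are adjacent at $b$, then $h_b\ge d(L,R)$.*

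*Proof.* Take three cells in increasing order, with weights $w_1,w_2,w_3$, and let $h$ be the least current dissimilarity. The distance between the outer two means is at least
$$h^{1/p}\big[(w_1^{-1}+w_2^{-1})^{1/p}+(w_2^{-1}+w_3^{-1})^{1/p}\big]>h^{1/p}(w_1^{-1}+w_3^{-1})^{1/p}.$$
So the outer pair is not chosen.

Enlarging either block away from their common cut increases both $mn/(m+n)$ and $\Delta$. Hence a merge can only raise the remaining costs. Finally, $L$ and $R$ are contained in the two cells that merge at time $h_b$. ∎

**Lemma 6.** *In any configuration that contains the block $I$:*

*(a) Every member of $\mathcal K(I)$ is a cluster, and every $t$-barrier of $I$ belongs to $\mathcal C_t$.*

*(b) If $\beta<\beta'$ are $u$-barriers of $I$, then every cluster inside $(\beta,\beta']$ formed by time $u$ belongs to $\mathcal K(I)$.*

*Proof.* (a) Suppose that the four blocks in (3) are clusters, with $A=(b^-,b]$ and $B=(b,b^+]$. By Lemma 5, $b^-$ and $b^+$ are alive at time $d(A,B)$. If $b$ were also alive, its cost would be at most $d(A,B)$, which is impossible. So $b$ dies before $b^\pm$, and the cells it joins are $A$ and $B$. Induction gives the first claim, and Lemma 5 gives the second. The argument also shows that every cluster contained in a member of $\mathcal K(I)$ is a member.

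(b) Use induction on the time at which the cluster $A\cup B$ is formed. We may assume that it is not contained in a member.

If $A$ does not start at $\beta$, let $A^-$ be the neighbouring cell just before the merge. If $A$ starts at $\beta$, let $L,R$ be the members that define this barrier, and take $A^-=L$. The cluster $R$ does not contain $A\cup B$, so $R\subset A$ and $d(L,A)>u$. In both cases $A^-\in\mathcal K(I)$ and $d(A^-,A)>d(A,B)$. Choose $B^+$ in the same way and apply (3). ∎

A *right path with times in $(u,t]$* is a sequence of cuts $e_0<\dots<e_{m+1}$ with two properties:

- The times $\tau_j=d(e_{j-1},e_j,e_{j+1})$ satisfy $u<\tau_1<\dots<\tau_m\le t$.
- For $1\le j\le m$, the block $(e_j,e_{j+1}]$ is a cell just before time $\tau_j$.

The path *covers* $(e_1,e_{m+1}]$ and all its sub-blocks. *Left paths* are the mirror images of right paths.

**Lemma 7.** *Let $u<t$, and let $\beta<\beta'$ be $u$-barriers of $I$. If $I$ has no $t$-barrier, then there are a right path from $\beta$ and a left path from $\beta'$, both with times in $(u,t]$, that together cover $(\beta,\beta']$ apart from its first and last $u$-cells.*

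*Proof.* List $\mathcal C_u\cap[\beta,\beta']$ as $b_0<\dots<b_r$. Call $b_1,\dots,b_{r-1}$ *inner*, and give the inner cut $b_j$ the value $d(b_{j-1},b_j,b_{j+1})$. If $r\le2$, there is nothing to cover.

While at least two inner cuts remain, take the one of least value $\tau$. If it is the first inner cut, delete $b_0$. If it is the last, delete $b_r$. Otherwise delete the cut itself. Then relabel the list and recompute the values.

Values never decrease, so the successive $\tau$ increase and exceed $u$. The blocks of the list belong to $\mathcal K(I)$, initially by Lemma 6(b) and afterwards by (3). Each new block is a cluster formed at time $\tau$. Since there is no $t$-barrier, $\tau\le t$.

By Lemma 5, no inner cut dies before $\tau$. So the blocks between inner cuts are cells just before $\tau$. Consequently $\beta$, followed by the successive first inner cuts, is a right path. Similarly, $\beta'$ and the successive last inner cuts form a left path. The two paths end at the same cut. ∎

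### B.2 Probabilistic Estimates

From now on $(g_i)_{i\in\mathbb Z}$ are independent standard exponential variables, and $x_0=0$. For each $t$, there are infinitely many cuts in both directions with $d(b-1,b,b+1)>t$. They divide the line into finite pieces that do not interact before time $t$. This defines the merging process on $\mathbb Z$. Its law is invariant under shifts and reflection, and Lemmas 5–7 apply to it.

Let $\mathcal R_T$ be the event that
$$|x_j-x_i-(j-i)|\le\log^2(T+|i|+|j|)\,\sqrt{j-i}\qquad\text{for all }i<j .$$
By Bernstein's inequality and a union bound, $\mathcal R_T$ has *overwhelming probability*: its complement has probability smaller than any negative power of $T$.

Put $\Lambda=\log^2T$. The tent function in (1) is an average of indicators of intervals. Hence on $\mathcal R_T$, for blocks within a polynomial distance in $T$ of the origin,
$$2\Delta=m+n+O(\Lambda\sqrt{m+n}),\qquad d=\phi(m,n)\Big(1+O\big(\Lambda/\sqrt{m+n}\big)\Big), \tag{4}$$
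where $\phi(m,n)=\{mn(m+n)^{p-1}\}^{1/(p+1)}$. The function $\phi$ is symmetric, increasing, and homogeneous of degree one.

**Lemma 8.** *There are absolute constants $c_0,C_0>0$ with the following property. Fix $a\ge1$ and let $T$ be large. On $\mathcal R_T$, for $\log^5T\le t\le T^a$, every $t$-cell that meets $[-T^a,T^a]$ has size between $c_0t$ and $C_0t$. The same holds for the process on $x_1,\dots,x_T$, where the lower bound requires at least two cells. Moreover,*
$$\mathbb P(0\in\mathcal C_t)\le C/t\qquad(t\ge1). \tag{5}$$

*Proof.* Suppose that such a cell has size $L>C_0t$. All pairs of adjacent blocks inside it satisfy $2\Delta=m+n+o(L)$.

Descend from the cell through the larger child at each step, and consider the merges on this line whose result has size at least $L/2$. If the smaller child in such a merge has size $s$, then
$$t^{p+1}\ge d^{p+1}\ge\tfrac s2\,(L/4)^p .$$
For large $C_0$ this forces $s\le L/100$.

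These merges add at least $L/2$ points in total. So two small cells, $S$ and then $S'$, are absorbed successively on the same side. When $S$ is absorbed, its outer neighbour is contained in $S'$. The cut between them has $d^{p+1}\le|S|(L/40)^p$, which is below the cost of absorbing $S$. This contradicts the greedy choice and proves the upper bound.

A $t$-cell of size $m$ and its neighbour now satisfy $t^{p+1}<d^{p+1}\le m(3C_0t)^p$. This gives the lower bound. Taking $T=t$ gives $\mathbb E|\mathcal C_t\cap(0,t]|\le C$, and (5) follows by stationarity. ∎

**Correlation length.** Put $\xi(t)=\min\{n:q(n,t)\le1/2\}$. It is finite, because a large enough gap is a barrier, and it is nondecreasing in $t$. A barrier of a block is a barrier of every larger block, and disjoint blocks are independent. Thus
$$q(n,t)\le2^{-\lfloor n/\xi(t)\rfloor}. \tag{6}$$

**Localization.** Suppose that $(a-R,a]$ and $(b,b+R]$ both have $t$-barriers, where $a\le b$. The points between these barriers evolve in isolation until time $t$. So the history of the cuts in $[a,b]$ up to time $t$ is determined by the gaps inside $(a-R,b+R]$. The supposition fails with probability at most $2q(R,t)$.

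Call $e\in\mathcal C_s$ an *$(s,R)$-marker* if $(e-R,e]$ and $(e,e+R]$ both have $s$-barriers. By localization, this event depends only on the gaps $g_i$ with $|i-e|<R$. Also,
$$\mathbb P(e\text{ is a marker})\le C/s,\qquad\mathbb P(e\in\mathcal C_s\text{ but is not a marker})\le2q(R,s). \tag{7}$$

**The basic recursion.** Let $\chi(n;u,t)$ be the probability that a given block of size $n$ is covered by a right path with times in $(u,t]$. Left paths have the same probability. Let $u=0$ or $t^{1/10}\le u<t$, and let $C_0u+2\le n\le t^7$. Then, as $t\to\infty$,
$$q(6n,t)\le2q(n,u)+2\chi(n;u,t)+o(1). \tag{8}$$
Indeed, suppose that $(0,n]$ and $(5n,6n]$ have $u$-barriers while $(0,6n]$ has no $t$-barrier. On $\mathcal R_t$, Lemmas 7 and 8 show that a right path covers $(2n,3n]$ or a left path covers $(3n,4n]$.

## C Proofs of Main Results

### C.1 Proof of Theorem 4

**Proof sketch.** By (6), it suffices to prove $\xi(t)\le Ct$. Steps 1 and 2 give $\xi(t)\le t^{1+o(1)}$. Steps 3 and 4 show that long paths of opposite directions cannot overlap. Steps 5 and 6 turn this into a contraction for $\xi(t)/t$.

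**Proof detail.** Throughout, $t$ is large, $\Lambda=\log^2t$, and deterministic statements are made on $\mathcal R_t$.

**Step 1 – A polynomial bound.** Put $n=\lceil t^6\rceil$, $L=\lceil C_0t\rceil$ and $r=\lfloor n/(4L)\rfloor$. Suppose that a right path with times in $(0,t]$ covers $(0,n]$. It then has $2r$ consecutive blocks of size at most $L$ inside $(0,n]$. Group them into $r$ disjoint pairs. The costs of these pairs increase from left to right.

Fix the starting point and the sizes, in one of at most $nL^{2r}$ ways. The $r$ costs are then independent. Pairs with the same two sizes have identically distributed costs, and there are at most $L^2$ such types. If the types have multiplicities $r_1,r_2,\dots$, the costs increase with probability at most $\prod_i1/r_i!\le L^{2r}/r!$. Therefore
$$\chi(n;0,t)\le n(eL^4/r)^r+o(1)\to0 .$$
Since $q(n,0)=0$, (8) gives $\xi(t)\le Ct^6$.

**Step 2 – Reduction of the exponent to one.** Let
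$$\alpha=\max\Big\{1,\ \limsup_{t\to\infty}\frac{\log\xi(t)}{\log t}\Big\}\le6 .$$
Take any $\gamma>0$ with $\gamma\alpha<1$ and $\gamma(3\alpha/2-1)<1$. We show that $\alpha\le2-\gamma$. Constants in this step may depend on $\gamma$.

Fix $v\in[t^{1/10},t]$, and put
$$s=v^\gamma,\qquad R=\lceil s^{\alpha+\epsilon}\rceil,\qquad E=C\Lambda R^{3/2}/v .$$
For small $\epsilon>0$ we have $R=o(v)$ and $E=o(s)$. By (6) and (7), with overwhelming probability every cut of $\mathcal C_s\cap[0,t^2]$ is an $(s,R)$-marker.

Suppose that a right path has $r+2$ consecutive blocks inside $[0,t^2]$, with times in $(v/2,v]$. Their endpoints $e_1<\dots<e_{r+3}$ are markers, with spacings in $[c_0v/2,C_0v]$. Write $U_j=v\log d(e_{j-1},e_j,e_{j+1})$ for $2\le j\le r+2$.

We need two facts about triples $b^-<b<z$ with such spacings.

- Increasing $z$ by one increases $v\log d(b^-,b,z)$ by at least a constant $c>0$, because of the factor $mn/(m+n)$.
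- Define $\hat d(b^-,b,z)$ by replacing the gaps $g_i$ with $i>z-R$ by $1$. These gaps have tent weights at most $CR/v$. So on $\mathcal R_t$, we have $|v\log\hat d-v\log d|\le E$.

For $3\le j\le r+2$, let $z_j$ be the least integer $z\in[e_j+c_0v/2,\,e_j+C_0v]$ with
$$v\log\hat d(e_{j-1},e_j,z)\ge U_{j-1}-E .$$
If there is none, take the largest integer in this range.

For our path, $U_j>U_{j-1}$. So the offsets $k_j=e_{j+1}-z_j$ are nonnegative, and
$$U_j\ge U_{j-1}-2E+ck_j .$$
The total increase of $U_j$ is at most $v\log2$. Hence $\sum_jk_j\le C(v+rE)$.

Now fix $e_1,e_2,e_3$ and the offsets, and define the later cuts recursively by $e_{j+1}=z_j+k_j$. Reveal the gaps from left to right. Each $e_{j+1}-R$ is a stopping time, and by then it is known whether the earlier cuts are markers. The remaining gaps are independent of the past. By (7), all $r$ new cuts are markers with probability at most $(C/s)^r$.

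There are at most $\{C(1+v/r+E)\}^r$ admissible sequences of offsets, and polynomially many initial triples. Take $r=\lceil C_1v/s\rceil$ with $C_1$ large. The union bound is then $t^{O(1)}2^{-r}$, which is smaller than any negative power of $t$.

So, with overwhelming probability, a right path covers only $O(v^{2-\gamma})$ points of $[0,t^2]$ during $(v/2,v]$. Summing over $v=t2^{-j}$ shows that $\chi(n;t^{1/10},t)\to0$ for some $n\asymp t^{2-\gamma}$. Also $q(n,t^{1/10})\to0$ by Step 1. Now (8) gives $\alpha\le2-\gamma$.

In particular $\alpha<2$, so $3\alpha/2-1<\alpha$, and we may let $\gamma\uparrow1/\alpha$. This gives $\alpha\le2-1/\alpha$, which forces $\alpha=1$. Thus
$$\xi(t)\le t^{1+o(1)}. \tag{9}$$

**Step 3 – Sizes decide comparisons.** Fix $H>1$, and let $W=[-t^{1.01},t^{1.01}]$. We claim that the following holds with probability tending to one. For any three consecutive cells $A_1,A_2,A_3$ in $W$, at any time in $[t/H,CHt]$, we have $|A_1|\ne|A_3|$ and
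$$d(A_1,A_2)<d(A_2,A_3)\iff|A_1|<|A_3| . \tag{10}$$

By (4), it suffices to exclude $\big||A_1|-|A_3|\big|\le t^{2/3}$. Take $s=t^{0.98}$ and $R=\lceil t^{0.99}\rceil$. By (9), with overwhelming probability all cuts of $\mathcal C_s\cap W$ are markers.

The four endpoints of the three cells have spacings of order $t$. There are $O_H(t^{1.01+2+2/3})$ quadruples with such spacings and with outer sizes within $t^{2/3}$ of each other. For each quadruple the four marker events are independent, and their joint probability is $O(t^{-3.92})$. The union bound tends to zero.

**Step 4 – Paths of opposite directions do not overlap.** We first describe the process over a short time. For a time $v\asymp t$, Lemma 8 and the factor $mn/(m+n)$ give an absolute $\eta\in(0,0.1]$ such that
$$b^-<b<b^+\text{ in }\mathcal C_v\text{, not consecutive}\quad\Longrightarrow\quad d(b^-,b,b^+)>(1+\eta)v . \tag{11}$$

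Call a string of consecutive cuts of $\mathcal C_v$ an *ascent at time $v$* if their costs increase from left to right and are at most $(1+\eta)v$. Two facts follow from (11).

(i) If $e_0<\dots<e_{m+1}$ is a right path with times in $(v,(1+\eta)v]$, then $e_2,\dots,e_m$ is an ascent at time $v$, with costs $\tau_2,\dots,\tau_m$.

(ii) Along an ascent, apart from its last cut, the cuts alternately die and survive until time $(1+\eta)v$.

To see (ii), note that a cut dies at its initial cost if both neighbours are still alive then. Otherwise it survives the whole interval, by (11). Along an ascent the right neighbour is still alive at that moment. So a cut dies exactly when its left neighbour survives.

Work now on the event of Step 3. We claim that for a large enough constant $C_H$:

> (∗) No block in $W$ of size at least $C_Ht$ is covered both by a right path and by a left path with times in $(t/H,Ht]$.

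Call a string of consecutive cells at one time *rising* if their sizes strictly increase and the largest is at most $1+\eta/2$ times the smallest. Its mirror image is *falling*.

*A fast path leaves a rising string.* Consider a right path with times in $(v,(1+\eta/10)v]$. By (i) and (10), the sizes $l_j$ of its blocks satisfy $l_j<l_{j+2}$. If $j'>j$ have the same parity, then (4) gives
$$\frac{l_{j'}+l_{j'+1}}{l_j+l_{j+1}}\le\frac{l_{j'}l_{j'+1}}{l_jl_{j+1}}\le(1+\eta/10)^3+o(1)\le1+\eta/2 .$$
By (ii), the blocks merge in pairs. Apart from boundedly many cells at each end, the result is a rising string.

*Rising strings reproduce themselves.* By (10), the inner cuts of a rising string have increasing costs. By (4), the ratio of the largest cost to the smallest is at most $1+\eta/2+o(1)$. Let $v$ be slightly below the smallest. All inner cuts are alive at time $v$, and those other than the first and last form an ascent. By (ii), the cells again merge in pairs. The pairs form a new rising string, after boundedly many cells are lost at each end.

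Suppose that (∗) fails. Divide $(t/H,Ht]$ into $O(1+\log H)$ intervals of ratio at most $1+\eta/10$. Some sub-block of size at least $cC_Ht/(1+\log H)$ is covered by each of the two paths within a single interval. Up to $O(Ht)$ points at its ends, this sub-block carries a rising string at one time and a falling string at a time $u\le2Ht$. By symmetry, assume that the rising string occurs no later.

Follow its successive generations until the first one after time $u$. Sizes double at each generation, so only $O(Ht)$ points are lost at the ends. For large $C_H$, the remaining region contains two adjacent cells of the falling string.

Each of these two cells belongs to one of the last two rising generations. Their sizes differ by a factor of at most $1+\eta/2$, so they belong to the same generation. The right one is therefore larger. This contradiction proves (∗).

**Step 5 – A doubling bound.** Let $n=\lceil C_2(\xi(t)+t)\rceil$, with $C_2$ large. For $1\le i\le4$, let $T_i$ be the cost at time $t$ of the first cut of $\mathcal C_t$ after $i\lfloor n/5\rfloor$. If a right path with times in $(t,(1+\eta)t]$ covers $(0,n]$, then (i) gives $T_1<T_2<T_3<T_4$.

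By localization and Lemma 8, there are independent, identically distributed variables $T_i'$ with $\mathbb P(T_i\ne T_i')\le0.01$. Therefore
$$\chi(n;t,(1+\eta)t)\le1/24+0.04+o(1)<1/8 .$$
By (8), $\xi((1+\eta)t)\le6n$. Iterating, for every fixed $B>1$ we get
$$\xi(Bt)\le C_B(\xi(t)+t). \tag{12}$$

**Step 6 – Contraction.** We show that there is an absolute constant $C_*\ge1$ such that, for every fixed $H>1$ and all large $t$,
$$\xi(t)\le24\,\xi(t/H)+C_H't\qquad\text{or}\qquad\xi(Ht)\le C_*\xi(t). \tag{13}$$

Put $n=\lfloor(\xi(t)-1)/6\rfloor$. If the first alternative fails with $C_H'$ large, then $n\ge4\xi(t/H)+(C_H+3C_0)t$. Since $q(6n,t)>1/2$, (8) gives $\chi(n;t/H,t)\ge1/6$. So any given block of size $n$ is covered by a left path with times in $(t/H,t]$ with probability at least $1/6$. We may truncate this path so that all its cuts lie within distance $n$ of the block.

By localization with $R=12\xi(t)$, this event contains an event of probability at least $0.16$ that depends only on the gaps within distance $13\xi(t)$ of the block. Place 20 such blocks, with disjoint neighbourhoods, inside a block of size $n'=700\,\xi(t)$. With probability at least $1-0.84^{20}>0.95$, one of them is covered by a left path with times in $(t/H,t]$.

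By (9), all these blocks can be placed in $W$. Then (∗) gives $\chi(n';t,Ht)\le0.05+o(1)$, and (8) gives $\xi(Ht)\le6n'$. This proves (13).

Finally, set $M(t)=\xi(t)/t$, $B=2C_*$ and $H=\max\{B,48C_B\}$. In the first case of (13), inequality (12) gives
$$M(Bt)\le\tfrac12M(t/H)+C .$$
In the second case, $\xi(Bt)\le\xi(Ht)$ gives $M(Bt)\le\frac12M(t)$. Since $M$ is bounded on compact subsets of $[1,\infty)$, it is bounded on $[1,\infty)$. Theorem 4 follows from (6). ∎

### C.2 Proof of Theorem 1

We begin with a coupling that also serves for Theorem 3. Constants may now depend on $f$, $J'$ and $\kappa$. All estimates are uniform over $y\in J'$.

Let $F$ and $Q$ be the distribution and quantile functions of $G_0$. Realize the ordered sample as $\theta_{(i)}=Q(x_i/x_{N+1})$. Put
$$i_0=\lfloor NF(y)\rfloor,\qquad I=(i_0-2n,\,i_0+2n],$$
where $n\le c_1N$. If $c_1$ is small, then on $\mathcal R_N$ the sample points indexed by $I$ lie in a fixed compact subinterval of $J$. Their gaps are $\omega_ig_i$, where
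$$\omega_i=Q'(\zeta_i)/x_{N+1},\qquad \zeta_i\in[x_i/x_{N+1},\,x_{i+1}/x_{N+1}]. \tag{14}$$
Rescale the whole sample so that $\omega_{i_0}=1$. This does not change its tree.

Write $d'$ and $\mathcal K'$ for the costs and certified blocks of the rescaled sample, and keep $d,\mathcal K,\mathcal C_t$ for the Poisson points. Let $\mathcal E$ be the event that $\mathcal K(I)\subset\mathcal K'(I)$ and $d/2\le d'\le2d$ inside $I$.

For $N^{-1/3}\le\delta\le cn/N$ and $t\ge1$, we claim that
$$\mathbb P\big(\operatorname{dist}(y,\mathcal S_N^{(\kappa)})\le\delta\big)\le\mathbb P(\mathcal E^c)+2\kappa\,q(\lfloor n/\kappa\rfloor,4t)+\frac{C\delta N}{t}+o(1). \tag{15}$$

Take $\kappa$ disjoint blocks of size $\lfloor n/\kappa\rfloor$ in each outer quarter of $I$. Suppose that all of them have $4t$-barriers and that $\mathcal E$ holds. By Lemma 6(a), these $2\kappa$ cuts are alive in the sample process at time $2t$. So the cuts of level $\kappa$ are also alive at that time.

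By Lemma 6(b), the Poisson $t$-cells between the barriers, and all their subclusters, belong to $\mathcal K(I)$. They are therefore clusters of the sample process, formed by time $2t$. Hence every level-$\kappa$ cut in the middle half of $I$ belongs to $\mathcal C_t$.

On $\mathcal R_N$, a split within $\delta$ of $y$ has index within $C\delta N$ of $i_0$. Summing (5) over these indices proves (15).

Now let $f$ be constant on $J$, and take $n=\lfloor c_1N\rfloor$. On $\mathcal R_N$, all the $\omega_i$ inside $I$ equal $1$, so $\mathcal E$ holds. For small $\delta$, take $t=c_2N/\log(1/\delta)$ with $c_2$ small. Theorem 4 bounds the second term of (15) by $C\delta$, and the third is at most $C\delta\log(1/\delta)$. Larger values of $\delta$ are covered by increasing $C$. ∎

### C.3 Proof of Corollary 2

By the Hewitt–Savage zero-one law, a limit in probability of symmetric functions of the sample is almost surely constant.

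(a) Fix a nondegenerate compact interval $J'$ in the interior of the flat piece. By Theorem 4, for small $\epsilon$ and large $N$, the sample points in $J'$ have an $\epsilon N$-barrier with probability at least $1/2$.

In the original units, this cut survives all merges of dissimilarity at most some constant $h>0$. When all dissimilarities exceed $h$, adjacent means are more than $h^{1/p}$ apart. Compact support then bounds the number of clusters by a constant $\kappa_0$.

So for every $\kappa\ge\kappa_0$, there is a level-$\kappa$ split in $J'$ with probability at least $1/2$. A constant limit of the splits would have a coordinate in $J'$, contrary to Theorem 1.

(b) Apply Lemma 8 at time $\epsilon N$, where $\epsilon=1/(C_0\kappa)$. With probability tending to one there are at least $\kappa$ cells, all of size at least $c_0\epsilon N$. So the level-$\kappa$ splits stay in a compact subset of $(0,1)$. Theorem 1 shows that their limit laws are atomless.

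If $S_N$ is the top split, then $\mathsf h_N^{(2)}=2^{-p}S_N(1-S_N)+o_{\mathbb P}(1)$. Its limit laws are therefore atomless as well. ∎

### C.4 Proof of Theorem 3

Use the coupling of Section C.2, with
$$\Lambda=\log^2N,\qquad n=\lfloor N\Lambda^{-27}\rfloor,\qquad t=N\Lambda^{-28},\qquad\delta=\Lambda^{-30}.$$
By Theorem 4 and (15), it suffices to prove $\mathbb P(\mathcal E)\to1$.

The function $\log Q'$ is Lipschitz on the relevant interval. So on $\mathcal R_N$, (14) gives
$$|\log\omega_i-\log\omega_j|\le C\Lambda(|i-j|+1)/N$$
inside $I$. In particular, $d'=(1+o(1))d$ there. It remains to show that no comparison used in (3) is reversed.

Up to reflection, such a comparison has the form
$$h:=d(b_0,b_1,b_2)<d(b_1,b_2,b_3).$$
The three blocks are clusters, of sizes $m_1,m_2,m_3$, and the first two merge at time $h$. Let $\ell$ be the power of two with $\ell\le b_3-b_0<2\ell$.

A reversal requires the ratio of the two costs to be at most $1+\varepsilon$, where $\varepsilon=C\Lambda\ell/N$. It therefore implies
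$$\big|\Delta(b_0,b_1,b_2)-\lambda\,\Delta(b_1,b_2,b_3)\big|\le C\varepsilon\,\Delta(b_0,b_1,b_2), \tag{16}$$
where $\lambda$ depends only on $m_1,m_2,m_3$. Let $C_3$ be a large constant.

**Case 1: $h<C_3\log^5N$.** Lemma 8 gives $m_1,m_2\le C\log^5N$. Since $d(b_1,b_2,b_3)\le2h$, (4) gives $m_3\le C\Lambda^5$. There are thus at most $Cn\Lambda^{15}$ possible quadruples. For each of them, the right side of (16) is at most $C\Lambda^{11}/N$ on $\mathcal R_N$.

In the linear form on the left, the gap $g_{b_1}$ has coefficient one, and its density is at most one. So the total probability of this case is at most
$$Cn\Lambda^{26}/N+o(1)\to0 .$$

**Case 2: $h\ge C_3\log^5N$.** Lemma 8 gives $m_1,m_2\asymp h$, and (4) then gives $m_3\asymp h$. All three sizes are therefore of order $\ell$. By Lemma 8 again, clusters of these sizes cannot be formed before time $c\ell$. So all four cuts belong to $\mathcal C_{c\ell}$.

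Take $s=\ell/\Lambda$ and $R=\lfloor c'\ell\rfloor$, with $c'$ so small that $4R\le\min_im_i$. By Theorem 4, $q(R,s)\le2e^{-c\Lambda}$. With overwhelming probability, every cut of $\mathcal C_s$ in $I$ is thus an $(s,R)$-marker, simultaneously for all these $\ell$.

By (4), a reversal also requires $|m_1-m_3|\le C(\Lambda\sqrt\ell+\varepsilon\ell)$. This leaves at most $Cn\ell^2(\Lambda\sqrt\ell+\varepsilon\ell)$ quadruples. By (7), each consists of four markers with probability at most $C(\Lambda/\ell)^4$.

Condition on all gaps except those in the middle third of $(b_0,b_1]$. This fixes the four marker events. The free gaps do not appear in $\Delta(b_1,b_2,b_3)$, and their coefficients in $\Delta(b_0,b_1,b_2)$ are at least $1/3$. Their weighted sum is log-concave, with variance at least $c\ell$.

A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is bounded by $1/\sigma$ [18, Lemma 5.5]. On $\mathcal R_N$, the right side of (16) is at most $C\varepsilon\ell$. The conditional probability that the left side is this small is at most $C\min\{1,\varepsilon\sqrt\ell\}$.

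The total probability at scale $\ell$ is therefore at most
$$Cn\ell^2(\Lambda\sqrt\ell+\varepsilon\ell)\Big(\frac\Lambda\ell\Big)^4\min\{1,\varepsilon\sqrt\ell\}\le\frac{Cn\Lambda^5\varepsilon}{\ell}\le\frac{Cn\Lambda^6}{N}.$$
The sum over the $O(\log N)$ scales tends to zero. Hence $\mathbb P(\mathcal E)\to1$, and (15) completes the proof. ∎
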